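# A Short Convergence Proof for the Minimization of Increasing Star-shaped Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov and Andramonov proposed a cutting method for minimizing an increasing $+\infty$-star-shaped (ISSI) function over a compact convex subset of $\mathbb R^n_+$. They showed that its limit points are global minimum points, provided the directional derivatives of the cuts are uniformly bounded on the feasible set. We give a self-contained proof of this theorem which reduces to one chain of inequalities on an order interval. The proof uses the bound only at the limit point and only in one direction. The bound is automatic at a limit point with positive coordinates, and an example shows that it cannot be omitted on the boundary.

**Key words:** Abstract convexity, Cutting plane method, Global optimization, Increasing co-radiant function

## 1. Introduction

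A cutting method replaces the objective function by the maximum of finitely many simple minorants (cuts) and adds one cut at each step. For convex problems the cuts are affine [2, 6]. Abstract convexity extends the scheme to other families of cuts, and hence to non-convex problems (see [7, 8]).

Rubinov and Andramonov [9] applied this scheme to ISSI functions, with cuts of min-type. Their main result [9, Theorem 7.1] concerns a compact convex feasible set on which the directional derivatives of the cuts are uniformly bounded. It states that all limit points of the method are then global minimum points. In [9] the cuts are obtained by adding a variable and computing subdifferentials of increasing positively homogeneous functions. Convergence is then deduced from a general theorem of Andramonov, Rubinov and Glover [1].

The cuts can also be verified directly. This belongs to the theory of increasing co-radiant functions, as ISSI functions are now called (see [3, 8]), and we claim no novelty for it. For convergence, the shortest argument known to us is that of Kelley [6], adapted to concave cuts. It derives a common Lipschitz estimate for the cuts, applies it to two nearby iterates, and passes to the limit by semicontinuity of the objective. A recent argument of this kind can be found in [4, Theorem 3.4]. We did not have the full texts of [1, 3, 7, 8], so our comparison is with this standard argument as we know it.

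In this paper we keep Kelley's starting observation, that no cut exceeds the optimal value at a later iterate, and we replace the three steps above by monotonicity. We place a single iterate in the order interval
$$(1-\varepsilon)\bar x\leqslant x\leqslant \bar x+\varepsilon\mathbf 1$$
around the limit point $\bar x$, where $\mathbf 1=(1,\dots,1)$. The objective is estimated at the lower end and the cut at the upper end. This interval is a variant of the one used in [9, Section 3] to prove continuity inside the cone; the additive upper end makes it work on the boundary too.

The standard argument is not long, and the gain over it lies mainly in what is no longer needed. We use no Lipschitz estimate on the feasible set, no separate semicontinuity statement, and neither convexity nor boundedness of the feasible set. Of the hypothesis on derivatives, only the numbers $f_k'(\bar x,\mathbf 1)$ remain. No result from the literature is used in the proofs.

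## 2. Preliminaries

Inequalities between vectors are coordinate-wise, and $x\gg0$ means that all coordinates of $x$ are positive. For $l\in\mathbb R^n_+$ put $\mathcal T(l)=\{i: l_i>0\}$. Iterates are numbered by superscripts.

DEFINITION 2.1. A function $f:\mathbb R^n_+\to\mathbb R$ is *ISSI* if it is increasing and $f(\lambda x)\geqslant\lambda f(x)$ for all $x\in\mathbb R^n_+$ and $\lambda\in[0,1]$.

Taking $\lambda=0$ shows that $f(0)\geqslant 0$, so $f\geqslant0$. The two properties combine into the implication
$$x,y\in\mathbb R^n_+,\quad \lambda\in[0,1],\quad \lambda y\leqslant x\quad\Longrightarrow\quad \lambda f(y)\leqslant f(x). \tag{1}$$

Let $\mathcal H$ be the set of functions
$$h(x)=\min\big(\{c\}\cup\{l_ix_i: i\in\mathcal T(l)\}\big),\qquad l\in\mathbb R^n_+,\ c\geqslant0. \tag{2}$$
This is the class used in [9], together with the positive constants. The latter are needed to support $f$ at the origin when $f(0)>0$.

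Each $h\in\mathcal H$ is continuous and increasing. Let $h'(x,u)$ denote its one-sided derivative at $x$ in the direction $u$. The function $t\mapsto h(x+t\mathbf 1)$ is a minimum of finitely many affine functions, so it lies below its right tangent at $t=0$:
$$h(x+\varepsilon\mathbf 1)\leqslant h(x)+\varepsilon h'(x,\mathbf 1)\qquad(\varepsilon>0). \tag{3}$$

DEFINITION 2.2. A *subgradient* of $f$ at $y\in\mathbb R^n_+$ is a function $h\in\mathcal H$ such that $h\leqslant f$ on $\mathbb R^n_+$ and $h(y)=f(y)$.

## 3. Subgradients of ISSI functions

The following known fact guarantees that a cut is always available. The formula comes from [9, Section 6].

PROPOSITION 3.1. *Let $f$ be ISSI and $y\in\mathbb R^n_+$. Then*
$$h_y(x)=f(y)\min\big(\{1\}\cup\{x_i/y_i: i\in\mathcal T(y)\}\big) \tag{4}$$
*is a subgradient of $f$ at $y$. Hence $f=\max_y h_y$, so $f$ is abstract convex with respect to $\mathcal H$.*

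*Proof:* Since $f(y)\geqslant 0$, we have $h_y\in\mathcal H$. Let $x\in\mathbb R^n_+$ and let $\lambda$ be the minimum in (4). Then $\lambda\in[0,1]$ and $\lambda y\leqslant x$, so $h_y(x)=\lambda f(y)\leqslant f(x)$ by (1). For $x=y$ we have $\lambda=1$. □

## 4. Algorithm

Let $f$ be ISSI and let $X$ be a nonempty closed subset of $\mathbb R^n_+$. The method of [9] for the problem
$$f(x)\longrightarrow\min\quad\text{subject to}\quad x\in X \tag{5}$$
is as follows.

ALGORITHM 1.

*Step 0.* Take any $x^0\in X$ and set $k=0$.

*Step 1.* Take any subgradient $f_k$ of $f$ at $x^k$.

*Step 2.* Take any global minimum point $x^{k+1}$ of $\max_{0\leqslant i\leqslant k}f_i$ on $X$. Increase $k$ by one and return to Step 1.

We assume that the minima in Step 2 are attained, as they are when $X$ is compact. The subgradients need not be those given by (4).

THEOREM 4.1. *Let $\bar x$ be a limit point of a sequence $(x^k)$ generated by Algorithm 1, and suppose that*
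$$M:=\sup_k f_k'(\bar x,\mathbf 1)<+\infty. \tag{6}$$
*Then $\bar x$ is a global minimum point of the problem* (5).

*Proof:* Let $z\in X$. For $j<k$, Step 2 gives
$$f_j(x^k)\leqslant\max_{i<k}f_i(x^k)\leqslant\max_{i<k}f_i(z)\leqslant f(z).$$
Since $f_j$ is continuous, it follows that $f_j(\bar x)\leqslant f(z)$ for every $j$.

Let $0<\varepsilon<1$. The interval $(1-\varepsilon)\bar x\leqslant x\leqslant\bar x+\varepsilon\mathbf 1$ is a neighbourhood of $\bar x$ in $\mathbb R^n_+$, so it contains some $x^j$. By (1), the monotonicity of $f_j$ and (3),
$$(1-\varepsilon)f(\bar x)\leqslant f(x^j)=f_j(x^j)\leqslant f_j(\bar x+\varepsilon\mathbf 1)\leqslant f_j(\bar x)+\varepsilon M\leqslant f(z)+\varepsilon M.$$
Letting $\varepsilon\to0$ gives $f(\bar x)\leqslant f(z)$. Finally, $\bar x\in X$ because $X$ is closed. □

The theorem of Rubinov and Andramonov is a special case.

COROLLARY 4.1 ([9, Theorem 7.1]). *Let $X$ be compact, and suppose that for some $R<+\infty$*
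$$\max_{\|u\|\leqslant1}|f_k'(x,u)|\leqslant R\quad\text{for all}\quad x\in X,\ k=0,1,\dots \tag{7}$$
*Then every limit point of $(x^k)$ is a global minimum point of the problem* (5).

*Proof:* A limit point lies in $X$, so (6) holds there with $M\leqslant R\|\mathbf 1\|$. □

REMARK 4.1. A counterpart for maximization is stated in [9] for feasible sets in the open cone. It needs no bound on derivatives. Let $X$ be closed, with $x\gg0$ for all $x\in X$. The cuts are now functions
$$f_k(x)=\max\{c,l_1x_1,\dots,l_nx_n\},\qquad l\in\mathbb R^n_+,\ c\geqslant0,$$
such that $f_k\geqslant f$ on $X$ and $f_k(x^k)=f(x^k)$. By (1), one such cut is $f(x^k)\max\{1,x_1/x^k_1,\dots,x_n/x^k_n\}$. The point $x^{k+1}$ is chosen to maximize $\min_{i\leqslant k}f_i$ on $X$.

Let $\bar x$ be a limit point and let $z\in X$. Reversing the first display in the proof of Theorem 4.1 gives $f(z)\leqslant f_j(\bar x)$ for all $j$. Let $0<\lambda<1$. Since $\bar x\gg0$, some $x^j$ satisfies $\lambda\bar x\leqslant x^j$ and $\lambda x^j\leqslant\bar x$. The cut $f_j$ is itself ISSI, so two applications of (1) give
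$$\lambda^2f(z)\leqslant\lambda^2f_j(\bar x)\leqslant\lambda f_j(x^j)=\lambda f(x^j)\leqslant f(\bar x).$$
Letting $\lambda\to1$ shows that $\bar x$ is a global maximum point of $f$ on $X$.

## 5. The bound on the derivatives

This section is not needed for the proof above. It shows that condition (6) is a restriction only on the boundary of the cone. (For the related Lipschitz property of ISSI functions inside the cone, see [5, Proposition 16].)

COROLLARY 5.1. *Every limit point $\bar x\gg0$ of a sequence generated by Algorithm 1 is a global minimum point of the problem* (5).

*Proof:* The number $f_k'(\bar x,\mathbf 1)$ is the slope of one of the terms of (2) which attain the minimum at $\bar x$. It is therefore either zero or a coefficient $l_i$ with $l_i\bar x_i=f_k(\bar x)\leqslant f(\bar x)$. Hence (6) holds with $M\leqslant f(\bar x)/\min_i\bar x_i$. □

On the boundary the bound cannot be omitted, even for a linear objective and the cuts (4). The following example uses the freedom of choice among minimum points in Step 2.

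EXAMPLE 5.1. Let $X=[0,1]\times[1,2]$ and $f(s,t)=t$. Put $x^0=(0,1)$ and $x^k=(2^{-k},2)$ for $k\geqslant1$. Formula (4) gives
$$f_0(s,t)=\min\{1,t\},\qquad f_k(s,t)=\min\{2,\,2^{k+1}s,\,t\}\quad(k\geqslant1).$$
We have $f_0=1$ on $X$, and $f_j(x^{k+1})\leqslant2^{j-k}\leqslant1$ for $1\leqslant j\leqslant k$. Thus $\max_{i\leqslant k}f_i$ is at least $1$ on $X$ and equals $1$ at $x^{k+1}$. So $(x^k)$ is a run of Algorithm 1. It converges to $\bar x=(0,2)$, where $f(\bar x)=2$, whereas the minimum of $f$ on $X$ is $1$. Here $f_k'(\bar x,\mathbf 1)=2^{k+1}$ for $k\geqslant1$, so (6) fails.
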